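# Blind source separation with a fixed sigmoid: convergence analysis of the infomax algorithm under data independent perturbations

Claude

*Autonomous unpublished manuscript*

The infomax algorithm can fail when its nonlinearity does not suit the unknown sources. We show that this can be repaired by perturbations chosen before any data are seen. For every sigmoidal nonlinearity and every dimension, we construct one sequence of vanishing multiplicative perturbations, combined with rare random restarts. Given i.i.d. samples, the resulting algorithm almost surely separates every invertible mixture of independent symmetric sources that have a finite moment of order above two and include at most one Gaussian. For all large $n$ in a fixed set of density one, the error after $n$ steps is at most $n^{-1/2}\log^5 n$. Nonsymmetric sources are covered by differencing the samples. For the tanh nonlinearity and sources with bounded sixth moments and kurtoses bounded away from zero, of arbitrary signs, a second construction separates with high probability in polynomially many steps. The proofs show that a perturbed algorithm can use the covariance of its own outputs as a memory.

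AMS SUBJECT CLASSIFICATIONS: 62L20, 93B05, 94A12.

KEYWORDS AND PHRASES: Blind source separation, perturbed infomax method, global convergence, ensemble control.

## 1. Introduction

In blind source separation one observes samples of $x=As$, where $A$ is an unknown invertible $d\times d$ matrix and $s$ has independent components with unknown laws. The goal is a demixing matrix $W$, that is, one for which $WA$ has a single nonzero entry in each row and column. The problem is well posed when at most one source is Gaussian [9]. A standard online method is infomax [4] in its natural gradient form [3, 7],

$$
W(n+1)=W(n)+\nu_n(I-F(n))W(n),\qquad F(n)=\frac1L\sum_{i=nL+1}^{(n+1)L}f(W(n)x(i))\,(W(n)x(i))^T. \tag{1.1}
$$

The nonlinearity $f$, usually $\tanh$, acts on each coordinate. With $y=Wx$, the limiting ordinary differential equation (ODE) is

$$
\dot W=(I-E[f(y)y^T])W. \tag{1.2}
$$

Three things can go wrong. The iterates may linger near saddle points. The associated likelihood may have maximizers that do not separate [13]. Finally, the demixing equilibria may themselves be unstable. This happens when $(1+\kappa_i)(1+\kappa_j)<1$ for some $i\ne j$, where $\kappa_i=E[f'(y_i)]E[y_i^2]-E[f(y_i)y_i]$; see [2] and the recent account [11]. Mathis and Douglas [21] showed that no fixed nonlinearity with a convergent Taylor series is suitable for all sources. The established remedies therefore estimate statistics of the outputs and feed them back into the rule [2, 19], or use a different criterion [8, 10, 12].

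He and Xin [16] proposed to keep (1.1) and to add perturbations that do not depend on the data. Theirs are rare, independent and vanishing. They showed that the limiting ODE is unchanged, observed faster escape from saddle points, and left open the choice of noise and the rate of convergence. Escape from strict saddles by noise has since been proved in considerable generality [14]. A perturbation that preserves (1.2), however, does not change which equilibria are stable.

We show that data independent perturbations can overcome all three difficulties. We add a term $B_nW(n)$ to (1.1), assume that the samples are i.i.d., and prove two results.

First, for any sigmoid $f$ there is a single deterministic sequence $B_n\to0$ which, together with rare random restarts, works for all invertible $A$ and all symmetric sources with a moment of order above two and at most one Gaussian. Almost surely the error is eventually at most $n^{-1/2}\log^5n$ along a fixed set of indices of density one (Theorem 4.4). This is the parametric rate up to logarithms. On a compact class of problems, one random start suffices with high probability (Theorem 4.3).

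Second, let $f=\tanh$, and let the sources have bounded sixth moments and kurtoses bounded away from zero, with at most one exception. Then data independent perturbations give separation with high probability after a number of steps that is polynomial in the dimension, these bounds, the norms of $A^{\pm1}$ and the inverse accuracy (Theorem 5.3). The signs of the kurtoses are arbitrary and unknown.

Our perturbations differ from those of [16]. They are multiplicative, act at every step, and are correlated so that they add up to closed excursions of order one. These excursions and the restarts are the reason for excluding a set of indices of density zero. We do not claim an advantage over methods designed to adapt to the data, for which consistency and polynomial bounds are known [8, 12]. What is new, to our knowledge, is that the fixed rule (1.1) achieves them with no added feedback and with no data dependent state other than $W$.

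Oscillatory inputs are the basis of vibrational control [22], and anticorrelated noise has been used to modify gradient descent [23]. Steering a family of systems with one input is called ensemble control [1, 20]. We borrow this point of view and the technique of enlarging a set of vector fields by limits and conjugation [17]. The general criterion of [1] concerns driftless systems that satisfy a Lie span condition. Here there is a drift, and we use explicit flows instead. One flow writes a statistic of the outputs into an output variance, a second acts according to that variance, and whitening erases the record.

Section 2 introduces the perturbed algorithm and its limiting equation. Section 3 describes the limiting equations that can be produced. Section 4 proves convergence and its rate, and Section 5 proves the polynomial bound. Section 6 gives two examples.

## 2. The perturbed algorithm and its limiting equation

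We study the recursion

$$
W(n+1)=W(n)+\nu_n(I-F(n))W(n)+B_nW(n), \tag{2.1}
$$

with $F(n)$ as in (1.1) and any batch size $L\ge1$. Throughout, $d\ge2$, the $x(i)$ are i.i.d. copies of $As$, and the sources have mean zero and variance one. The nonlinearity is a *sigmoid*: it is odd, bounded, nondecreasing and $C^1$, with $\beta:=f'(0)>0$ and $f'(u)\to0$ as $|u|\to\infty$. We put $f_\lambda(u)=f(\lambda u)/\lambda$ for $\lambda>0$.

We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $\mathcal P$ for the group of signed permutation matrices. Let $\operatorname{err}(V)$ be the distance to $\mathcal P$ of the matrix obtained by normalizing the rows of $V$ to unit length. Thus $W$ is demixing exactly when $\operatorname{err}(WA)=0$.

A *mode* is a pair $(r,U)$, where $U$ is a matrix and $r:[0,1]\to GL_d$ is a Lipschitz loop with $r(0)=r(1)=I$. To run the mode on a block of indices $a\le n<a+\ell$, we set

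$$
R_n=r\Big(\frac{n-a}{\ell}\Big),\qquad B_n=R_{n+1}(I+\nu_nU)R_n^{-1}-(1+\nu_n)I. \tag{2.2}
$$

Then $|B_n|=O(1/\ell+\nu_n)$, and $V_n:=R_n^{-1}W(n)A$ satisfies

$$
V_{n+1}=V_n+\nu_n\big(U-R_{n+1}^{-1}F(n)R_n\big)V_n. \tag{2.3}
$$

Define

$$
\Psi_R(V)=R^{-1}E[f(RVs)(RVs)^T]R,\qquad \xi(V)=U-\int_0^1\Psi_{r(\theta)}(V)\,d\theta .
$$

We call $\xi$ the *field* of the mode. The following version of the ODE method [18] shows that the limiting equation is $\dot V=\xi(V)V$.

**Lemma 2.1.** *Run a mode from time $N$ on consecutive blocks with lengths in $[\ell,2\ell]$ and step sizes $\nu_n\le\nu$. Let $K\ge2$ bound $d$, $|f|$, $f'$, $|U|$, $|r|$, $|r^{-1}|$, the Lipschitz constant of $r$, and the sum of the step sizes. Suppose that the ratio of two step sizes in one block is at most $1+K/\ell$. Let $\tau$ be the first index at which $|V_n|>K$ or the run ends. Then, with an absolute constant $c$,*

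$$
\Big\|\max_{N\le n\le\tau}\Big|V_n-V_N-\sum_{i=N}^{n-1}\nu_i\,\xi(V_i)V_i\Big|\Big\|_{L^2}\le K^c\Big(\sqrt\nu+\ell\nu+\frac1\ell\Big).
$$

*Proof.* Here $O(\cdot)$ hides powers of $K$. Put $h_i(V)=(U-\Psi_{R_i}(V))V$ and $h(V)=\xi(V)V$. For $|V|\le K$ these maps are bounded and Lipschitz, and $\Psi_{r(\theta)}(V)$ is Lipschitz in $\theta$, all with constants $O(1)$.

The conditional mean of $F(i)$ is $R_i\Psi_{R_i}(V_i)R_i^{-1}$, and $R_{i+1}^{-1}R_i=I+O(1/\ell)$. Hence, for $i<\tau$,

$$
V_{i+1}-V_i=\nu_i\big(h_i(V_i)+\zeta_i+O(1/\ell)\big),
$$

where the $\zeta_i$ are martingale differences with conditional second moments $O(1)$. By Doob's inequality their contribution is $O(\sqrt\nu)$ in $L^2$.

It remains to replace $h_i$ by $h$. On a complete block starting at $a$, a Riemann sum estimate gives

$$
\sum_i\nu_i\big(h_i(V_a)-h(V_a)\big)=O(1/\ell)\sum_i\nu_i .
$$

Moreover $\|(V_i-V_a)1_{i<\tau}\|_{L^2}=O(\ell\nu)$ in that block. The complete blocks therefore contribute $O(1/\ell+\ell\nu)$ in total. The last incomplete block contributes $O(\ell\nu)$. □

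## 3. Analytical structure of the limiting equations

In this section and the next, fix $M\ge2$. Let $\mathcal S_M$ be the set of source laws $\mu$ such that the components are symmetric, $E|s_i|^{2+1/M}\le M$, and at most one component has Lévy distance less than $1/M$ from the standard Gaussian. This set is weakly compact and invariant under $\mathcal P$, and $|s|^2$ is uniformly integrable on it.

We regard a field as a function of $(V,\mu)$. We say that fields converge if they and their $V$-derivatives converge uniformly for bounded $V$ and $\mu\in\mathcal S_M$. Let $\mathcal K$ be the closure of the convex cone of fields

$$
U-\sum_{l=1}^mc_l\Psi_{R_l},\qquad c_l\ge0,\quad R_l\in GL_d. \tag{3.1}
$$

The fields we meet have the form $E\phi(Vs)$, where $\phi$ is $C^1$, $|\phi(y)|\le c(1+|y|^2)$ and $|D\phi(y)|\le c(1+|y|)$. By uniform integrability, such a field and its derivative are continuous in $(V,\mu)$. For the same reason, local $C^1$ convergence of the functions $\phi$, with a common $c$, implies convergence of the fields.

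Write $y=Vs$ and $C=VV^T$, let $v_k$ be the rows of $V$, and put $\alpha_b=E[f(b^Ty)\,b^Ty]$ for $b\in\mathbb R^d$.

**Lemma 3.1.** *The cone $\mathcal K$ contains the following fields, and those obtained from them by permuting the indices:*

$$
\begin{aligned}
&I-C,\\
&Z_\lambda=-\Big(E[f_\lambda(y_1)y_1]\,e_1+\beta\sum_{k\ge2}C_{k1}e_k\Big)e_1^T,\\
&T_\lambda=-\Big(E[f_\lambda(y_1)y_2]\,e_1+\beta\sum_{k\ge3}C_{k2}e_k\Big)e_2^T,\\
&\pm\alpha_b\,pb^T\quad\text{and}\quad\pm(b^TCb)\,pb^T\qquad(p\perp b),\\
&\pm X,\qquad X=C_{12}\,e_2e_1^T+\tfrac12C_{11}(e_2e_2^T-e_1e_1^T).
\end{aligned}
$$

*Proof.* For $R=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, the $(k,l)$ entry of $\Psi_R$ is $\lambda_l^2E[f_{\lambda_k}(y_k)y_l]$. As $\delta\to0$ we have $f_\delta(u)\to\beta u$ and $uf_{1/\delta}(u)\to0$, locally in $C^1$. Therefore

$$
\frac{\Psi_{\delta I}}{\beta\delta^2}\to C,\qquad
\lambda^{-2}\Psi_{\operatorname{diag}(\lambda,\delta,\dots,\delta)}\to-Z_\lambda,\qquad
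\delta^2\Psi_{\operatorname{diag}(\lambda,1/\delta,\delta,\dots,\delta)}\to-T_\lambda .
$$

For $G\in GL_d$, the conjugation $\xi(V)\mapsto G^{-1}\xi(GV)G$ sends $\Psi_R$ to $\Psi_{RG}$, so it preserves $\mathcal K$. This accounts for permutations of indices. Conjugate $T_1$ by $Gy=(\tau y_1\mp y_2,y_2,\dots,y_d)$, multiply by $\tau>0$, and let $\tau\to0$. The limit is $\pm\alpha_{e_2}e_1e_2^T$. For nonzero $p\perp b$, a further conjugation with $Gp=e_1$ and $e_2^TG=b^T$ gives $\pm\alpha_bpb^T$. Since $\alpha_{\delta b}/(\beta\delta^2)\to b^TCb$, we also obtain $\pm(b^TCb)pb^T$.

Finally take $b=e_1+\tau e_2$ and $p=e_2-\tau e_1$. Then $(b^TCb)pb^T$ is a polynomial of degree four in $\tau$ whose derivative at $0$ is $2X$. So $X$ is a fixed linear combination of five of its values. □

Call a field *sign equivariant* if $D\xi(DV)D=\xi(V)$ for all diagonal sign matrices $D$. The fields $I-C$, $Z_\lambda$, $T_\lambda$ and $X$ have this property. Symmetry of the sources gives $\xi(VD)=\xi(V)$ for all $\xi\in\mathcal K$. Hence a sign equivariant field is diagonal at every diagonal $V$, and its flow preserves the diagonal matrices exactly.

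**Lemma 3.2.** *Every $\xi\in\mathcal K$ is a limit of positive multiples of fields of modes. The loops can be chosen to be multiples of $I$ on finitely many intervals of total length greater than $1-1/M$. If $\xi$ is sign equivariant, the fields of the modes can be chosen sign equivariant.*

*Proof.* Consider a field (3.1). Since $f$ is odd, $\Psi_{DR}=\Psi_R$, so we may assume $\det R_l>0$. Include an extra term with $c_0=1+M\sum_{l\ge1}c_l$ and $R_0=\delta I$. This term tends to zero with $\delta$.

Put $\bar c=\sum_{l\ge0}c_l$. The matrices of positive determinant form a connected group. Take a loop that rests at $R_l$ for the time $(1-\tau)c_l/\bar c$ and runs along fixed connecting arcs in the remaining time $\tau$. The field of $(r,U/\bar c)$, multiplied by $\bar c$, tends to (3.1) as $\tau\to0$ and then $\delta\to0$.

For the last assertion, concatenate the $2^d$ loops $Dr(\cdot)D$ and replace $U$ by its diagonal part. This replaces the field of the mode by its average under $\xi(V)\mapsto D\xi(DV)D$, and it does not change a sign equivariant limit. □

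A *program* is a finite list of fields of $\mathcal K$, each with a duration. Its map sends $(V,\mu)$ to the point reached by solving the equations $\dot V=\xi(V)V$ in turn. A *mode program* uses only fields of modes as in Lemma 3.2. By that lemma and continuous dependence, a program map defined on a compact set is approximated there, together with its $V$-derivative, by maps of mode programs.

Let $\mathcal C\subset GL_d$ be compact. A map $\mathcal C\times\mathcal S_M\to GL_d$ is *attainable* if it is a uniform limit of program maps. Uniform limits of attainable maps are attainable. So are compositions, because a program defined on a compact set is defined and uniformly continuous on a neighborhood of it.

**Lemma 3.3.** *The following maps are attainable on every compact subset of $GL_d$: the whitening map $\Pi(V)=C^{-1/2}V$ and, for every continuous $\gamma$, the shear $S_\gamma$ that replaces $v_2$ by $v_2+\gamma(|v_1|^2)v_1$.*

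*Proof.* By the singular value decomposition, the flow of $I-C$ is

$$
\Pi_t(V)=\big(e^{-2t}I+(1-e^{-2t})C\big)^{-1/2}V. \tag{3.2}
$$

It converges to $\Pi$ in $C^1$ on compact subsets of $GL_d$.

Next split $v_2=v_2^\parallel+v_2^\perp$ into its parts parallel and orthogonal to $v_1$. Under the flow of $X$, the vectors $v_1$, $v_2^\parallel$, $v_2^\perp$ keep their directions and have logarithmic growth rates $-\frac12|v_1|^2$, $\frac32|v_1|^2$, $\frac12|v_1|^2$. The flow for a time $t\ge0$ is therefore

$$
(v_1,v_2)\mapsto\big(m^{-1/2}v_1,\ m^{3/2}v_2^\parallel+m^{1/2}v_2^\perp\big),\qquad m=1+t|v_1|^2. \tag{3.3}
$$

Run $X$ for time $t$, the constant field $ce_2e_1^T$ for unit time, and $-X$ for time $t$. By (3.3) the result is exactly $S_\gamma$ with

$$
\gamma(u)=c(1+tu)^{-2}. \tag{3.4}
$$

Composing shears adds the functions $\gamma$. On a compact interval of $(0,\infty)$, the closed span of the functions (3.4) contains their $t$-derivatives at $0$, hence all polynomials, hence all continuous functions. □

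We shall also need to know that the dilations of $f$ carry enough information. For a symmetric random variable $u$ of variance one, put

$$
w(\lambda,u)=E[uf_\lambda(u)],\qquad \kappa(\lambda,u)=E[f'(\lambda u)]-w(\lambda,u).
$$

**Lemma 3.4.** *(a) Let $\rho$ be a finite symmetric signed measure on $\mathbb R$ with total mass zero and $\int t^2d|\rho|<\infty$. If $\int tf(\lambda t)\,d\rho=0$ for all $\lambda>0$, then $\rho=0$.*

*(b) If $\kappa(\lambda,u)=0$ for all $\lambda>0$, then $u$ is Gaussian.*

*Proof.* The function $\hat f(z)=\int_0^\infty f(\lambda)\lambda^{-z-1}d\lambda$ is analytic for $0<\operatorname{Re}z<1$, and $\hat f(1/2)>0$. Suppose that a signed measure $\sigma$ on $(0,\infty)$ satisfies $\int t^{1/2}d|\sigma|<\infty$ and $\int f(\lambda t)d\sigma=0$ for all $\lambda>0$. By Fubini's theorem, $\hat f(z)\int t^zd\sigma=0$ on the line $\operatorname{Re}z=1/2$. The zeros of $\hat f$ are isolated, so the Fourier transform of $t^{1/2}\sigma$ in the variable $\log t$ vanishes. Thus $\sigma=0$. With $\sigma=t\rho$ this shows that $\rho$ is supported at $0$, and (a) follows.

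For (b), let $p(t)=E[u1_{u>|t|}]$ be the zero bias density [15]. It is a bounded probability density, and Fubini's theorem gives $E[ug(u)]=\int g'p$ for Lipschitz $g$. The hypothesis therefore reads $Ef'(\lambda u)=\int f'(\lambda t)p(t)dt$. Integrating in $\lambda$ from $0$, we get

$$
E\,\frac{f(\lambda u)}{u}=\int\frac{f(\lambda t)}{t}\,p(t)\,dt,
$$

where the quotient equals $\beta\lambda$ at zero. Multiply by $\lambda^{-3/2}$ and integrate over $\lambda>0$. Tonelli's theorem gives $E|u|^{-1/2}=\int|t|^{-1/2}p(t)dt<\infty$. So $u$ has no atom at $0$, and the first paragraph applies to $\sigma=(\operatorname{law}(u)-p\,dt)/t$. Hence $u$ has density $p$. Then $p'(t)=-tp(t)$, and $u$ is Gaussian. □

## 4. Analysis of convergence

We need one program that brings most initial points near $\mathcal P$, and one that contracts there without bias.

**Lemma 4.1.** *For every $\delta>0$ there are a mode program $\Phi$ and a compact set $\mathcal G\subset O(d)$ of Haar probability greater than $1-1/(2M)$ with the following property. If $\mu\in\mathcal S_M$, $|V|,|V^{-1}|\le M$ and $\Pi(V)\in\mathcal G$, then $\Phi(V,\mu)$ is within Frobenius distance $\delta$ of $\mathcal P$.*

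*Proof.* By Lemma 3.3 we may start from $Q=\Pi(V)\in O(d)$.

*Step 1: attainable feedback.* Let $\alpha=\sum_bc_b\alpha_b$ be a finite real combination in which all coordinates of each $b$ are nonzero. Put $p_b=e_1/(2b_1)-e_2/(2b_2)$. The field $\sum_bc_b\alpha_b\,p_bb^T$ belongs to $\mathcal K$ and has $(1,1)$ entry $\alpha/2$. Run from $Q$ for a time $\epsilon$, it produces

$$
V=Q+O(\epsilon),\qquad |v_1|^2=1+\epsilon\,\alpha(Q,\mu)+O(\epsilon^2), \tag{4.1}
$$

uniformly in $(Q,\mu)$. Now apply $S_\gamma$ with $\gamma(u)=h\exp((u-1)/\epsilon)$, where $h\in\mathbb R$. Letting $\epsilon\to0$, we find that

$$
Q\mapsto\big(I+he^{\alpha(Q,\mu)}e_2e_1^T\big)Q
$$

is attainable. Following it by $\Pi$ gives an attainable map into $O(d)$ of the form

$$
Q\mapsto Q+\tfrac h2e^{\alpha(Q,\mu)}(e_2e_1^T-e_1e_2^T)Q+O(h^2).
$$

The same holds for each pair of indices.

Let $\mathcal A$ be the linear span of the functions $e^\alpha$ on $O(d)\times\mathcal S_M$. It is an algebra containing the constants, and each of its elements is Lipschitz in $Q$, uniformly in $\mu$. By composition, for every skew-symmetric $\Omega$ with entries in $\mathcal A$ there are attainable maps into $O(d)$ with

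$$
\Phi_h(Q,\mu)=Q+h\,\Omega(Q,\mu)Q+O(h^2). \tag{4.2}
$$

*Step 2: the closure of $\mathcal A$.* Suppose that all functions in $\mathcal A$ agree at $(Q,\mu)$ and $(Q',\mu')$. By continuity, all $\alpha_b$ agree there. Let $s,s'$ have laws $\mu,\mu'$. Lemma 3.4(a) shows that $b^TQs$ and $b^TQ's'$ have the same law for every $b$, so $Qs$ and $Q's'$ have the same law.

An orthogonal matrix that preserves the independence of nondegenerate sources, at most one of them Gaussian, is a signed permutation [9]. Thus $Q'^TQ\in\mathcal P$. By the Stone–Weierstrass theorem, the closure of $\mathcal A$ contains every continuous function of $Q$ that is invariant under right multiplication by $\mathcal P$.

*Step 3: the target flow.* The quotient $O(d)/\mathcal P$ is a compact connected Riemannian manifold. Its exponential map at the class of $I$ is a diffeomorphism from an open star-shaped set onto the complement of the cut locus, which has full measure. Choose a compact star-shaped subset whose image has probability greater than $1-1/(2M)$, and let $\mathcal G$ be the preimage of that image in $O(d)$.

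In these coordinates take the vector field $z\mapsto-z$, multiplied by a compactly supported smooth cutoff that equals one on the compact subset. It lifts to a smooth equation $\dot Q=\Omega_*(Q)Q$ with $\Omega_*$ skew-symmetric and $\Omega_*(QP)=\Omega_*(Q)$ for $P\in\mathcal P$. At some time $t_*$ its flow has brought $\mathcal G$ within $\delta/2$ of $\mathcal P$.

By Step 2, choose $\Omega$ with entries in $\mathcal A$ and $\sup|\Omega-\Omega_*|\le\eta$. Iterate (4.2) $t_*/h$ times. By Gronwall's inequality, the result differs from the target flow by at most $c\eta+O(h)$, where $c$ depends only on $\Omega_*$ and $t_*$. Take $\eta$ small, then $h$ small, and approximate by a mode program. □

Let $\operatorname{off}V$ denote the off-diagonal part of $V$.

**Lemma 4.2.** *There are $\delta\in(0,1/2)$ and a mode program $\Phi$ with sign equivariant fields such that, for $\mu\in\mathcal S_M$ and $|V-I|_F\le\delta$,*

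$$
|\Phi(V,\mu)-I|_F\le\delta/2,\qquad |\operatorname{off}\Phi(V,\mu)|_F\le\tfrac13|\operatorname{off}V|_F .
$$

*Proof.* *Step 1: one pass.* A *pass* on the pair $(1,2)$ consists of $T_\lambda$ for a time $h$, then $Z_{\lambda'}$ for a time $\epsilon\ge0$, then $X$ for a time $t\in\{0,1\}$, and then $\Pi$. The trajectory of $I$ stays positive and diagonal, so a pass fixes $I$. We compute its derivative at $I$ in a skew-symmetric direction $\Theta$.

Write $V=\operatorname{diag}(\sigma_k)(I+\mathcal E)$, where $\mathcal E$ has zero diagonal, and put $c_{kl}=\mathcal E_{kl}+\mathcal E_{lk}$. For a sign equivariant field and $k\ne l$ we have, to first order in $\mathcal E$,

$$
\dot\sigma_k=\xi_{kk}\sigma_k,\quad
\dot{\mathcal E}_{kl}=\frac{\sigma_l}{\sigma_k}\xi_{kl},\quad
C_{kl}=\sigma_k\sigma_lc_{kl},\quad
\Pi(V)_{kl}=\mathcal E_{kl}-\frac{\sigma_l\,c_{kl}}{\sigma_k+\sigma_l}. \tag{4.3}
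$$

The last formula follows from the symmetry of $V\Pi(V)^T$.

Initially all $c_{kl}$ vanish. If $\{k,l\}\ne\{1,2\}$, the $(k,l)$ entry of each of the three fields is a multiple of $C_{kl}$. So $c_{kl}$ stays zero, and the pass does not change $\Theta_{kl}$.

Let $\theta=\Theta_{12}$. Under $T_\lambda$, the entry $\mathcal E_{21}=-\theta$ is constant, and

$$
\dot{\mathcal E}_{12}=-E[f'(\lambda s_1)]\,\mathcal E_{12}-w(\lambda,s_1)\,\mathcal E_{21}.
$$

At time $h$ we therefore have $\mathcal E_{12}=\theta+c$ and $c_{12}=c$, where $c=(-h\kappa(\lambda,s_1)+O(h^2))\theta$. The two remaining flows do not change $\mathcal E_{12}$.

Put $w=w(\lambda',s_1)$. The flow of $Z_{\lambda'}$ keeps $\sigma_2=1$ and changes $\sigma_1$ to $\sigma=1-\epsilon w+O(\epsilon^2)$. It satisfies $\dot c_{12}=-\beta\sigma_1^2c_{12}$, so it multiplies $c_{12}$ by $\rho=1-\epsilon\beta+O(\epsilon^2)$. By (3.3), with $m=1+t\sigma^2$, the flow of $X$ multiplies $c_{12}$ by $m$ and gives $(\sigma_1,\sigma_2)=(\sigma m^{-1/2},m^{1/2})$. By (4.3), the pass multiplies $\theta$ by

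$$
1-h\,\kappa(\lambda,s_1)\,\Gamma+O(h^2),\qquad \Gamma=1-\frac{\rho m^2}{\sigma+m}. \tag{4.4}
$$

*Step 2: the available gains.* The gain $\Gamma$ is a continuous function of $\mu$. Expanding it gives

$$
\Gamma=\begin{cases}\ \ \frac12+\epsilon\big(\frac\beta2-\frac w4\big)+O(\epsilon^2),&t=0,\\[2pt] -\frac13+\frac43\epsilon(\beta+w)+O(\epsilon^2),&t=1.\end{cases}
$$

Consider the closed convex cone in $C(\mathcal S_M)$ generated by all gains. Taking $\epsilon=0$ shows that it contains all constants. Subtracting constants, dividing by $\epsilon$ and letting $\epsilon\to0$ shows that it contains $\pm w(\lambda',s_1)$ for all $\lambda'$. It thus contains the closed linear span of these functions and the constants.

This span contains $\kappa(\lambda,s_1)$. Indeed, if a signed measure $\pi$ on $\mathcal S_M$ annihilates the span, then $\int\operatorname{law}(s_1)\,d\pi=0$ by Lemma 3.4(a). So $\pi$ annihilates $\kappa(\lambda,s_1)$, and the Hahn–Banach theorem applies.

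Consequently $\kappa(\lambda,s_1)$ is uniformly approximated by finite sums $\sum_la_l\Gamma_l$ with $a_l\ge0$. Compose the corresponding passes, running $T_\lambda$ for the times $ha_l$. By (4.4), $\theta$ is multiplied by $1-hq(\mu)+O(h^2)$, where $q$ is as close to $\kappa(\lambda,s_1)^2$ as we wish.

*Step 3: contraction.* Of any two sources, one is not Gaussian. By Lemma 3.4(b) and compactness, there are a finite set $\Lambda$ and $\eta>0$ such that

$$
\sum_{\lambda\in\Lambda}\big(\kappa(\lambda,s_i)^2+\kappa(\lambda,s_j)^2\big)\ge2\eta\qquad(i\ne j,\ \mu\in\mathcal S_M).
$$

Apply Step 2 to all ordered pairs and all $\lambda\in\Lambda$. For small $h$, the composite multiplies each $\Theta_{ij}$ by a number in $[0,1-\eta h]$. Repeat this composite often enough, and precede it by $\Pi$, whose derivative at $I$ is the projection onto skew-symmetric matrices. We obtain a map that fixes $I$ and whose derivative there has norm at most $1/8$ with respect to $|\cdot|_F$. By compactness, the norm is at most $1/4$ on some ball $|V-I|_F\le\delta$, for all $\mu$.

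Replace each $\Pi$ by $\Pi_t$ with $t$ large, and each field by a sign equivariant approximation from Lemma 3.2. We obtain a mode program $\Phi$ with Lipschitz constant at most $1/3$ on the ball and with $|\Phi(I,\mu)-I|_F\le\delta/6$. This gives the first inequality. For the second, compare $V$ with its diagonal part, whose image under $\Phi$ is diagonal. □

We now return to the stochastic recursion.

**Theorem 4.3.** *Let $f$ be a sigmoid, $M\ge2$ and $\nu_n=(\log n)^2/n$. There is $N_0=N_0(f,d,M)$ such that, for every perfect square $N\ge N_0$, there are deterministic matrices $B_n$ and $R_n\in GL_d$, $n\ge N$, with the following properties.*

*(i) $|B_n|\le n^{-1/2}\log n$. In each block $k^2\le n<(k+1)^2$, the matrix $R_n$ is a multiple of $I$ for a fraction at least $1-1/M$ of the indices.*

*(ii) Let $W(N)$ be Haar distributed on $O(d)$ and independent of the data. For every $\mu\in\mathcal S_M$ and every $A$ with $|A|,|A^{-1}|\le M$, with probability at least $1-1/M$ the iterates of (2.1) satisfy*

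$$
\operatorname{err}\big(R_n^{-1}W(n)A\big)\le n^{-1/2}\log^5n\qquad\text{for all }n\ge(1+1/M)N .
$$

*Proof.* Take $\delta$ from Lemma 4.2. Run the program of Lemma 4.1 once, with accuracy $\delta/2$, and then repeat the program of Lemma 4.2 forever. Each mode is run by (2.2) on whole blocks $k^2\le n<(k+1)^2$ until the sum of its step sizes first reaches its duration. Only finitely many modes occur, so (i) holds for large $N$. Below, implied constants depend only on $f,d,M$.

Put $\eta_n=n^{-1/2}\log^4n$. A program started at a square $m$ ends at an index $(1+o(1))m$. Lemma 2.1 applies to each of its modes with $\ell=2\sqrt m$ and $\nu=\nu_m$, and gives the bound $O(m^{-1/2}\log^2m)$. Each duration is exceeded by at most the same amount. The ODE trajectories from the initial sets of Lemmas 4.1 and 4.2 are uniformly bounded, and we take $K$ larger than this bound plus one.

Chebyshev's and Gronwall's inequalities now give the following. Conditionally on a starting point in the relevant initial set, outside an event of probability $O(\log^{-4}m)$, the iterates $V_n$ stay within $O(\eta_m)$ of the ODE trajectory and finish within $O(\eta_m)$ of its endpoint. In particular they do not leave the ball $|V|\le K$.

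Let $N_1<N_2<\cdots$ be the starting times of the repetitions. Comparing $\sum\nu_n$ with an integral gives $\log^3N_j\ge\log^3N+c(j-1)$ for some $c>0$. The total probability of the exceptional events is therefore

$$
O\Big(\sum_{j\ge0}(\log^3N+cj)^{-4/3}\Big)=O(1/\log N).
$$

Also, $\Pi(V_N)=W(N)\Pi(A)$ is Haar distributed. So, for large $N$, with probability at least $1-1/M$ it lies in $\mathcal G$ and no exceptional event occurs.

On this event $|V_{N_1}-P|_F\le\delta$ for some $P\in\mathcal P$ determined at time $N_1$. Replacing $V_n$ by $V_nP^{-1}$ and $s$ by $Ps$, we may assume $P=I$. By Lemma 4.2 and induction, all $V_{N_j}$ lie in the ball of radius $\delta$ about $I$, and $z_j=|\operatorname{off}V_{N_j}|_F$ satisfies

$$
z_{j+1}\le\tfrac13z_j+O(\eta_{N_j}).
$$

For large $N$ we have $\eta_{N_j}\le\frac32\eta_{N_{j+1}}$, and hence $z_j\le3^{1-j}\delta+O(\eta_{N_j})$.

Let $N_j\le n<N_{j+1}$ and $n\ge(1+1/M)N$. The step sizes from $N$ to $n$ add up to at least a positive multiple of $\log^2n$. The same lower bound therefore holds for $j$, and $z_j=O(\eta_n)$. It follows that $V_n$ is within $O(\eta_n)$ of the ODE trajectory started from the diagonal part of $V_{N_j}$. That trajectory is diagonal, with positive entries bounded away from zero. Thus $\operatorname{err}(V_n)=O(\eta_n)$, which gives (ii) for large $N$. □

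Letting $M$ grow gives a single algorithm for all the classes $\mathcal S_M$.

**Theorem 4.4.** *Let $f$ be a sigmoid and $\nu_n=(\log n)^2/n$. There are deterministic matrices $B_n$ with $|B_n|\le n^{-1/2}\log n$, restart times $n_1<n_2<\cdots$, and a set $\mathcal N\subset\mathbb N$ of density one, all depending only on $f$ and $d$, with the following property.*

*Run (2.1), except that $W(n_k)=\chi_k$, where the $\chi_k$ are independent Haar orthogonal matrices, independent of the data. Let $A$ be any invertible matrix. Let the sources be symmetric with a finite moment of some order greater than two, and let at most one of them be Gaussian. Then almost surely*

$$
\operatorname{err}(W(n)A)\le\frac{\log^5n}{\sqrt n}\qquad\text{for all sufficiently large }n\in\mathcal N .
$$

*Proof.* Choose any increasing squares $n_k\ge N_0(f,d,2^k)$. On $[n_k,n_{k+1})$ use the matrices of Theorem 4.3 with $M=2^k$ and $N=n_k$, and put $B_n=0$ before $n_1$. Let $\mathcal N$ consist of the indices $n\in[(1+2^{-k})n_k,n_{k+1})$, $k\ge1$, at which $R_n$ is a multiple of $I$. The number of excluded indices up to $n$ is at most

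$$
\sum_{k}2^{1-k}\min(n,n_{k+1})+O(\sqrt n)=o(n).
$$

For the given problem, $\mu\in\mathcal S_{2^k}$ and $|A|,|A^{-1}|\le2^k$ for all large $k$. The bound then fails somewhere in $\mathcal N\cap[n_k,n_{k+1})$ with probability at most $2^{-k}$. The Borel–Cantelli lemma completes the proof. □

**Remark 4.5.** *No boundedness of the iterates is assumed, and the restarts can be as sparse as desired. If the sources are not symmetric, Theorem 4.4 applies to the input $(x(2i)-x(2i-1))/\sqrt2$. This input has the same mixing matrix and symmetric sources. By Cramér's decomposition theorem, a differenced source is Gaussian only if the original one is.*

## 5. Polynomial time convergence under the tanh nonlinearity

The compactness arguments above give no estimate of $N_0$. We now obtain a polynomial bound when fourth moments identify the mixture. Let $f=\tanh$ and $M\ge d$. We do not assume symmetry. We assume

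$$
Es_l^6\le M\ \text{ for all } l,\qquad |k_l|\ge1/M\ \text{ for all but at most one } l, \tag{5.1}
$$

where $k_l=Es_l^4-3$. Note that $|k_l|\le M$. In this section $c$ denotes absolute constants.

Call a field *elementary* if it is $I-C$, or a sum of a constant $U$ and at most five fields of the form $(b^TCb)pb^T$ or $E[(b^Ty)^4]\,pb^T$ with $p\perp b$. The fields $\pm X$ are elementary.

**Lemma 5.1.** *Let $0<\eta\le1/M$. Let $\xi$ be elementary, and suppose that $|U|$, all $|p|$, $|b|$, $1/|b|$, and the numbers $t,\rho>0$ are at most $1/\eta$. For every constant step size $\nu\le\eta^c$ there is a run of a mode, not depending on the sources, with at most $\eta^{-c}/\nu$ steps and with $|B_n|\le\eta$, that has the following property under (5.1).*

*Suppose that $\dot v=\xi(v)v$ and $|v|\le\rho-1$ on $[0,t]$, and that $\xi(V)V$ has Lipschitz constant $\Lambda$ on $|V|\le\rho$. If the run starts from $V_0$, then with probability at least $1-\eta$ it ends within*

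$$
e^{\Lambda t}\big(|V_0-v(0)|+\eta\big)
$$

*of $v(t)$, provided that this quantity is less than one.*

*Proof.* The function $f=\tanh$ is $1$-Lipschitz and satisfies

$$
|f_{1/\delta}(u)|\le\delta,\qquad |f_\delta(u)-u|\le\delta^2|u|^3,\qquad |f(u)-u+u^3/3|\le|u|^5 .
$$

By (5.1), each limit in the proof of Lemma 3.1 therefore has, in the supremum norm, an error at most its small parameter times a fixed power of $M$ and of the radius of the ball. The last inequality gives

$$
E(b^Ty)^4=3\delta^{-4}\big(\delta^2b^TCb-\alpha_{\delta b}\big)+\text{a remainder of size at most }3\delta^2E(b^Ty)^6 ,
$$

which supplies the quartic fields in the same way.

A bounded number of these limits and conjugations produces any elementary field. Choose each small parameter to be a sufficiently high fixed power of the preceding one. Then $\xi$ is approximated on $|V|\le1/\eta$, within any prescribed fixed power of $\eta$, by a field (3.1) in which $m$, $|U|$, $c_l$ and $|R_l^{\pm1}|$ are at most $\eta^{-c}$.

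In Lemma 3.2, write $R_l=Se^J$ with $S$ positive definite, $J$ skew-symmetric and $|J|\le\pi$, and use the arcs $S^\theta e^{\theta J}$. We obtain a mode for which both the time factor $\bar c$ and the bound $K$ of Lemma 2.1 are at most $\eta^{-c}$. Run it for the time $\bar ct$ on blocks of length $\ell=\lceil\nu^{-1/2}\rceil$. Then $|B_n|$, the bound in Lemma 2.1, the discretization error of $v$ and the error from completing the last block are all at most $\eta^{-c}\sqrt\nu$. Chebyshev's inequality, followed by Gronwall's inequality for $\xi$, gives the assertion. □

We shall imitate the deflation method for squared kurtosis [10]. For a vector $z$ put $H(z)=\sum_lk_lz_l^4$ and $g(z)=(k_lz_l^3)_l$. If $Q\in O(d)$ has rows $q_j$ and $y=Qs$, then

$$
H(q_i)=Ey_i^4-3,\qquad g(q_i)\cdot q_j=E[y_i^3y_j]\quad(j\ne i).
$$

Define

$$
\Omega_i(Q)=H(q_i)\sum_{j>i}\big(g(q_i)\cdot q_j\big)(e_ie_j^T-e_je_i^T).
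$$

For the rest of this section, $O(\cdot)$ hides a fixed power of $M$ that does not depend on the small parameters being chosen.

**Lemma 5.2.** *There are $t_*$ and $\zeta$ depending only on $M$, with $t_*,1/\zeta\le M^c$, such that the following holds under (5.1). Start from any $Q\in O(d)$ and perform stages $i=1,\dots,d-1$. In stage $i$, apply to rows $i,\dots,d$ a Haar rotation independent of the past, with an error at most $\zeta$. Then move for the time $t_*$ along any Lipschitz path in $O(d)$ with $|\dot Q-\Omega_i(Q)Q|\le\zeta$. With probability at least $1-1/(2M)$, the final matrix is within $M^{-5}$ of $\mathcal P$.*

*Proof.* Let $\delta$ be small and put $\zeta=\delta^2/(t_*+1)$. We show by induction that, after stage $i$, the columns can be ordered so that $|q_{jl}|\le i\delta$ for $j\le i$ and $l>j$.

During stage $i$ the first $i-1$ rows move by at most $\delta^2$. So the block with rows $<i$ and columns $\ge i$ is $O(\delta)$. By orthogonality, the block with rows $\ge i$ and columns $<i$ has the same Frobenius norm. The row $q=q_i$ satisfies

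$$
\dot q=H(q)\Big(g(q)-H(q)q-\sum_{j<i}(g(q)\cdot q_j)q_j\Big)+O(\delta^2).
$$

For $j<i$, both $g(q)\cdot q_j$ and the coordinates $l\ge i$ of $q_j$ are $O(\delta)$. Hence $z=(q_{il})_{l\ge i}$ satisfies

$$
\dot z=H(z)\big(g(z)-H(z)z\big)+O(\delta^2). \tag{5.2}
$$

The lower right block of $Q$ is within $O(\delta^2)$ of an orthogonal matrix. So $z(0)$ is within $O(\delta^2)$ of a uniformly distributed unit vector.

Put $a_l=k_lz_l^2$. At least two coordinates remain, so by (5.1) the polynomials $H$ and $a_l-a_{l'}$, $l\ne l'$, have Gaussian $L^2$ norm at least $1/M$. The Carbery–Wright inequality [6] states that a polynomial $p$ of degree at most four in standard Gaussian variables satisfies $\Pr(|p|\le u\|p\|_{L^2})\le cu^{1/4}$. Write the uniform vector as a normalized Gaussian vector, and bound the norm of the latter by Markov's inequality. We find $\gamma=M^{-c}$ such that, for small $\delta$ and with conditional probability at least $1-1/(2M^2)$, initially

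$$
|H(z)|\ge2\gamma,\qquad |a_l-a_{l'}|\ge2M\gamma\quad(l\ne l').
$$

Equation (5.2) is unchanged if all $k_l$ change sign, so assume $H>0$. Order the remaining columns so that $a_i$ is largest. Then initially $a_l\le(1-2\gamma)a_i$ for $l>i$. Consider the time interval on which

$$
H\ge\gamma,\qquad a_l\le(1-\gamma)a_i\quad(l>i). \tag{5.3}
$$

There $a_i\ge H\ge\gamma$, so $1/k_i$ and $1/|z_i|$ are $O(1)$. With $r_l=z_l/z_i$, equation (5.2) gives

$$
\dot r_l=-H(a_i-a_l)r_l+O(\delta^2),\qquad \dot H=4H(|g|^2-H^2)+O(\delta^2).
$$

We have $H(a_i-a_l)\ge\gamma^3$ and $H=g\cdot z\le|g|$. Therefore

$$
|r_l(t)|\le e^{-\gamma^3t}|r_l(0)|+O(\delta^2),\qquad H\ge2\gamma-O(t\delta^2).
$$

Take $t_*=2\gamma^{-3}\log(1/\delta)$ and $\delta=M^{-c_1}$, with $c_1$ a large absolute constant. Since $a_l/a_i=(k_l/k_i)r_l^2$, these estimates show that (5.3) persists until $t_*$. At that time $|z_l|\le|r_l|=O(\delta^2)\le\delta$ for $l>i$. This completes the induction.

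At the end, all entries above the diagonal are $O(\delta)$. By the equality of block norms, so are those below it. A union bound over the stages finishes the proof. □

**Theorem 5.3.** *Let $f=\tanh$. There is an absolute constant $c$ with the following property. For all $M\ge d\ge2$ there are a constant step size $\nu$, an integer $n\le M^c$, and random matrices $B_0,\dots,B_{n-1}$ of norm at most $1/M$. They are independent of the data and are chosen from $d$ and $M$ alone. For all sources satisfying (5.1) and all $A$ with $|A|,|A^{-1}|\le M$, algorithm (2.1) started from $W(0)=I$ satisfies*

$$
\Pr\big(\operatorname{err}(W(n)A)\le1/M\big)\ge1-1/M .
$$

*Proof.* Let $\epsilon=M^{-c_2}$, with $c_2$ large. We describe a list of elementary flows, each to be realized by Lemma 5.1.

First run the constant field $-I$ for the time $\log M$. The singular values then lie in $[M^{-2},1]$. By (3.2), running $I-C$ for a time $c\log(1/\epsilon)$ brings the matrix within $\epsilon^3/2$ of its whitening. Below, to whiten means to run this flow. A rotation $e^J$ is produced by the constant field $J$, with $|J|\le\pi$.

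Fix $i<j$, and let $\alpha$ be one of the two statistics

$$
\alpha_\pm=Ey_i^4-3\pm E[y_i^3y_j].
$$

By polynomial interpolation, $\alpha=-3+\sum_{m=1}^5d_mE(b_m^Ty)^4$, where $b_m=e_i+me_j$ and the $d_m$ are absolute constants. Put $p_m=(e_i-e_j/m)/2$ and

$$
\xi=-\tfrac32e_ie_i^T+\sum_{m=1}^5d_mE[(b_m^Ty)^4]\,p_mb_m^T .
$$

The fields $\pm\xi$ are elementary, and $\xi_{ii}=\alpha/2$.

There is a linear combination $\gamma$ of $1$, $(1+u)^{-2}$ and $(1+2u)^{-2}$ with $\gamma(1)=\gamma'(1)=0$ and $\gamma''(1)=2$. Indeed, the ratios of the second to the first derivative of the last two functions at $u=1$ are different. By (3.4), the shears $v_j\mapsto v_j\pm\gamma(|v_i|^2)v_i$ consist of a fixed number of elementary flows of fixed duration.

Start within $\epsilon^3$ of some $Q\in O(d)$. Run $\xi$ for the time $\epsilon$, apply one of these shears, run $-\xi$ for the time $\epsilon$, and whiten. Undoing the first flow in this way is a device from reversible computation [5]. As in (4.1), the first flow gives $|v_i|^2=1+\epsilon\alpha+O(\epsilon^2)$. The shear therefore adds

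$$
\pm\epsilon^2\alpha^2e_je_i^TQ+O(\epsilon^3).
$$

The flow of $-\xi$ inverts the first flow and has derivative $I+O(\epsilon)$. We thus end within $\epsilon^3/2$ of an orthogonal matrix of the form

$$
Q\pm\tfrac12\epsilon^2\alpha^2(e_je_i^T-e_ie_j^T)Q+O(\epsilon^3). \tag{5.4}
$$

Use the lower sign with $\alpha_+$ and the upper sign with $\alpha_-$, for every $j>i$. Since $\alpha_+^2-\alpha_-^2=4H(q_i)\,g(q_i)\cdot q_j$, the combined effect is

$$
Q\mapsto Q+h\,\Omega_i(Q)Q+O(\epsilon^3),\qquad h=2\epsilon^2 .
$$

Join successive orthogonal matrices by shortest geodesics, each traversed in time $h$. The resulting path satisfies $|\dot Q-\Omega_i(Q)Q|=O(\epsilon)$, which is at most $\zeta$ for large $c_2$. We may decrease $\epsilon$ slightly so that $t_*/h$ is an integer. The procedure of Lemma 5.2 is then carried out by at most $M^c$ elementary flows.

It remains to check that $e^{\Lambda t}\le M^c$ for each of them. The initial scaling has $\Lambda=1$ and $t=\log M$. For $\pm\xi$ we have $\Lambda t=O(\epsilon)\le1$. The other flows stay in a ball of absolute radius, on which $\Lambda$ is an absolute constant in the operator norm, and they last at most $c\log(1/\epsilon)$.

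Apply Lemma 5.1 with $\eta=M^{-c_3}$, where $c_3$ is large, and with $\nu=\eta^c$. With probability at least $1-1/(2M)$, every flow is followed from its actual starting point with an error at most $\epsilon^3/2$. These errors are absorbed in (5.4), and each whitening ends within $\epsilon^3$ of the corresponding orthogonal matrix. The total number of steps is a fixed power of $M$, and $R_n=I$ at the end. By Lemma 5.2, with probability at least $1-1/M$ the matrix $W(n)A$ is within $2M^{-5}$ of $\mathcal P$. This implies the stated bound. □

## 6. Examples

**Example 1.** Take four sources, two uniform and two Laplace. If $y_i$ is uniform on $[-a,a]$ and $f=\tanh$, then

$$
\kappa_i=\frac{af(a)}3-\frac1a\int_0^auf(u)\,du<0,
$$

because $f(u)>uf(a)/a$ on $(0,a)$. If $y_i$ is Laplace and $f(u)=u^3$, then $\kappa_i=3(Ey_i^2)^2-Ey_i^4<0$. At an equilibrium, $1+\kappa_i=E[f'(y_i)]E[y_i^2]>0$. So every demixing equilibrium of (1.2) is unstable for both standard nonlinearities, and perturbations that preserve (1.2) leave it so. Theorems 4.4 and 5.3 both apply to this mixture with $f=\tanh$.

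**Example 2.** The sigmoid cannot be replaced by the cubic in the averaged dynamics. As in the first example of [16], take two uniform sources and

$$
A=\begin{pmatrix}1&1\\-1&1\end{pmatrix}.
$$

With unit variances, $Es_i^4=9/5$, and direct expansion gives

$$
E(b^TAs)^4=\tfrac{48}5\big(b_1^4+b_1^2b_2^2+b_2^4\big).
$$

Two unit variance Laplace sources with $A'=(8/5)^{1/4}I$ give exactly the same quartic form. For $f(u)=u^3$, the equation

$$
\dot W=\big(I-E[f(Wx)(Wx)^T]+B(t)\big)W
$$

depends on the law of $x$ only through this form. For every prescribed $B(t)$ it therefore has the same solutions in the two problems. But $\operatorname{err}(WA)$ and $\operatorname{err}(WA')$ cannot both tend to zero, since the two sets of demixing directions differ by $45^\circ$.

## Conclusions

A mismatch between a sigmoidal nonlinearity and the sources can be overcome by the choice of perturbation alone. For i.i.d. samples, one data independent schedule with rare restarts separates all symmetric sources with a moment of order above two and at most one Gaussian. It does so at the parametric rate up to logarithms, along a set of indices of density one. For $\tanh$, under the moment conditions (5.1), polynomially many steps suffice.

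The schedules are not meant as practical algorithms. We have not estimated the transient in Theorem 4.4, and we have not optimized the exponent in Theorem 5.3. It remains open whether short schedules, or purely additive perturbations, can achieve the same, and whether the results extend to dependent samples and convolutive mixtures.
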